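# DECOMPOSABILITY AND THE CONVERGENCE OF THE NEWTON-RAPHSON ALGORITHM IN LOG-LINEAR MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Böhning and Lindsay showed that for a doubly concave log-likelihood in one parameter the Newton-Raphson algorithm converges and takes at most one bad step. We determine how far the convergence guarantee extends to hierarchical log-linear models, fitted in Poisson form with full steps and no offsets. In a decomposable model the algorithm converges from every starting value whenever the maximum likelihood estimate exists. In every other model, provided two suitable factors have at least five levels, there are tables of positive counts for which the algorithm, started from the data in the customary way, is attracted to a cycle. The bound of one bad step holds for models with at most two generators, but no bound holds uniformly over decomposable models.

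*Key words and phrases:* Newton-Raphson algorithm, contingency table, decomposable model, double concavity, monotonicity, attracting cycle.

## 1. Introduction and overview

Fitting a log-linear model to a table of counts $y=(y_i)$ means maximizing

$$l(\theta)=\sum_i\,(y_i\theta_i-e^{\theta_i}) \tag{1.1}$$

over a linear space $L$. The usual method is the Newton-Raphson (NR) algorithm, which here coincides with Fisher scoring and with iteratively reweighted least squares. We ask for which models it is reliable without any control of the step length.

Concavity alone settles nothing. Böhning and Lindsay ((1988), Section 3.3) found a stronger property that does suffice for a scalar parameter. If both $l$ and its second derivative are concave, then NR converges, and it oversteps the solution at most once. They called this *double concavity*. Their Example C shows that (1.1) has this property along every line. Since successive steps lie on different lines, they obtained no guarantee for NR in several parameters, and they proposed modified steps instead.

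For hierarchical models we can say exactly when the guarantee survives:

> *NR converges from every starting value, on all tables of all sizes for which the maximum likelihood estimate exists, if and only if the model is decomposable.*

In the non-decomposable case the failure does not depend on an unlucky start or on empty cells. It occurs from the customary data-based start, for an open cone of positive tables, and already for tables of size $5\times5\times2\times\cdots\times2$.

The bound of one bad step behaves differently. With at most two generators, only the first step can lower the likelihood. In a general decomposable model a weighted combination of conditional log-likelihoods and the logarithm of the fitted total is monotone after the first step. The likelihood itself, however, can fall any prescribed number of times in a suitable decomposable model.

Decomposability is known to govern other features of these models, such as the extension of consistent margins (Vorob'ev (1962)), closed-form estimation (Haberman (1974), Lauritzen (1996)), and the algebra of graphical models (Geiger *et al.* (2006)). On the algorithmic side, global convergence theorems for Newton's method on objectives of this kind use shortened or restricted steps. See Karimireddy *et al.* (2018), who also note that full steps can be very slow for a single exponential term. Failures of the full-step iteration are known for noncanonical links (Marschner (2011)), for logistic regression started at zero (Mount (2012)), and for families of scalar convex losses (Zozoulenko *et al.* (2026)). None of these examples has the form (1.1). We have not found either half of the characterization above in the literature.

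Section 2 fixes notation, and Section 3 treats decomposable models. Section 4 constructs an auxiliary problem on which NR cycles. Section 5 reproduces that problem inside every non-decomposable model. All statements concern exact arithmetic. The counterexamples come from limiting arguments and are very unbalanced, so they say nothing about how often failure occurs in practice.

## 2. Notations and definitions

- There are $d$ factors, each with finitely many levels and at least two. A *cell* $i$ specifies a level of each factor, and $i_B$ is its restriction to a set $B$ of factors.
- A *hierarchical model* is given by sets $C_1,\dots,C_k$ of factors, its *generators*. None contains another, and together they cover all factors. A *face* is a subset of a generator. The space $L$ is spanned by the functions that depend only on $i_B$ for some face $B$.
- The *margin* $y_B(i)$ is the sum of $y$ over the cells that agree with $i$ on $B$. Thus $y_\emptyset$ is the total. We write $\langle f,g\rangle=\sum_i f_ig_i$. Products and exponentials of tables are taken cell by cell.
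- The model is *decomposable* if the generators can be ordered so that, for each $j\ge2$, the set $S_j=C_j\cap(C_1\cup\dots\cup C_{j-1})$ lies in an earlier generator. One such generator is designated the *parent* of $C_j$. We put $S_1=\emptyset$.

We use two standard facts (Beeri *et al.* (1983); Lauritzen (1996), Chapters 2 and 4).

**(F1)** In a decomposable model the parent relation defines a tree. Rooting this tree at any generator, and listing parents before children, gives another ordering of the required kind. Every $\mu=e^\theta$ with $\theta\in L$ factors as $\mu=\mu_\emptyset\prod_jp_j$, where $p_j=\mu_{C_j}/\mu_{S_j}$.

**(F2)** Join two factors when they form a face. The model is decomposable if and only if every complete set of this graph is a face and the graph has no chordless cycle of length at least four.

For intermediate constructions we allow any subspace $L$ and positive exposures $w$. The *problem* $(L,w,y)$ has objective $\sum_i(y_i\theta_i-w_ie^{\theta_i})$ and fitted values $\mu=we^\theta$. The NR map is $N(\theta)=\theta+\delta$, where $\delta\in L$ is the unique solution of

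$$\langle\mu(1+\delta)-y,\zeta\rangle=0\qquad\text{for all }\zeta\in L. \tag{2.1}$$

This map is unaffected by affine changes of parameter. A superscript $+$ denotes a value after one step. Differentiating (2.1) shows that the Jacobian $N'$ satisfies

$$\langle\mu N'\xi,\zeta\rangle=-\langle\mu\delta\xi,\zeta\rangle\qquad(\xi,\zeta\in L). \tag{2.2}$$

A problem is *centered* if $y-w\perp L$, that is, if its maximizer is $0$. For $y>0$, the *data start* is the minimizer over $L$ of

$$\sum_i y_i\{\theta_i-\log(y_i/w_i)\}^2 . \tag{2.3}$$

It is the first iterate of reweighted least squares initialized at $\mu=y$.

A *cycle* is a periodic orbit with more than one point. It is *attracting* if the product of the Jacobians around it has spectral radius less than one. Its *basin* is the set of points whose orbits approach it. NR does not converge from such points. We shall use the following persistence property.

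**(P)** Suppose that $N_s\to N$, together with first derivatives, uniformly on compact sets. Suppose also that $\theta_s\to\theta$, where $\theta$ is in the basin of an attracting cycle of $N$. Then eventually $\theta_s$ is in the basin of an attracting cycle of $N_s$.

To see this, choose a norm and a small closed ball about a periodic point, so that the ball is disjoint from its image under $N$ and an iterate of $N$ contracts it into its interior. The same then holds for $N_s$, and the orbit of $\theta_s$ enters the ball.

## 3. Convergence in decomposable models

### 3.1 *The form of the step*

Throughout this section the model is decomposable and $w=1$. Let $E$ denote expectation under the fitted distribution $\mu/\mu_\emptyset$, and put

$$\rho_B=y_B/\mu_B,\qquad r=\rho_\emptyset,\qquad D_j=\rho_{C_j}-\rho_{S_j}.$$

Since $\rho_B=E[y/\mu\mid i_B]$, we have $E[D_j\mid i_{S_j}]=0$. Part (a) below is the familiar linearization of the closed-form estimate.

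LEMMA 3.1. *For any $y\ge0$ and $\theta\in L$:*

(a) *The NR step is $\delta=r-1+\sum_jD_j$.*

(b) *After the step, $\mu_B^+\ge y_B$ for every face $B$.*

PROOF. Equation (2.1) says that

$$E[1+\delta\mid i_C]=\rho_C\qquad\text{for every generator }C. \tag{3.1}$$

The proposed $\delta$ lies in $L$, and $1+\delta=\rho_{C_1}+\sum_{j\ge2}D_j$. By the factorization in (F1), $D_j$ has mean zero given all factors in $C_1\cup\dots\cup C_{j-1}$. Hence (3.1) holds for $C_1$.

We can also write $1+\delta$ as the sum of $\rho_C$ over the vertices of the tree, less the sum of $\rho_{C\cap C'}$ over its edges. This expression does not depend on the root, so (3.1) holds for every generator.

Part (b) follows from (3.1) and $e^\delta\ge1+\delta$. $\square$

### 3.2 *A monotone substitute for the likelihood*

Suppose the maximum likelihood estimate exists. Its margins on the generators equal those of $y$, so $y_*=\min_{j,i}y_{C_j}(i)$ is positive. Put $Q=y_\emptyset/y_*\ge1$ and $c=1+8Q$, and define

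$$l_0=-y_\emptyset\log\mu_\emptyset,\qquad l_j=\langle y,\log p_j\rangle\quad(1\le j\le k),\qquad \Phi=\sum_{j=0}^kc^{\,j}l_j .$$

For $j\ge1$, $l_j$ is the conditional log-likelihood of $C_j$ given $S_j$.

THEOREM 3.1. *Suppose the model is decomposable and the maximum likelihood estimate exists. Then the following hold for every starting value.*

(a) *Monotonicity: every step after the first satisfies*

$$\Phi^+-\Phi\ \ge\ y_\emptyset(1-r)+\sum_j\langle\mu,D_j^2\rangle,\qquad r\le1 .$$

(b) *Convergence: the iterates converge to the maximum likelihood estimate.*

(c) *If $k\le2$, no step after the first decreases $l$.*

PROOF. Consider a step after the first. By Lemma 3.1(b), every face $B$ has $\mu_B\ge y_B\ge y_*$. Hence $0<\rho_B\le1$ and $|D_j|\le1$. Put

$$v_j=E[D_j^2\mid i_{S_j}],\qquad a_j=\langle\mu,D_j^2\rangle=\langle\mu,v_j\rangle .$$

Then

$$\langle y,D_j\rangle=\langle\mu,\rho_{C_j}D_j\rangle=a_j,\qquad \langle y,v_j\rangle\le a_j,\qquad \max v_j\le\max D_j^2\le a_j/y_* . \tag{3.2}$$

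We next compute the new conditional probabilities. Working from the leaves toward the root, define functions $h_j$ of $i_{S_j}$ by

$$h_j=E\Big[e^{D_j}\prod_{t\text{ child of }j}h_t\ \Big|\ i_{S_j}\Big].$$

The expression inside the expectation depends only on $i_{C_j}$. Therefore $p_je^{D_j}\prod_th_t/h_j$ is a conditional distribution on $C_j$ given $S_j$. In the product of these distributions over $j$, every $h_j$ except the constant $h_1$ cancels. Comparing with $\mu^+=\mu e^\delta$ gives

$$p_j^+=\frac{p_je^{D_j}\prod_{t\text{ child of }j}h_t}{h_j},\qquad \mu_\emptyset^+=\mu_\emptyset e^{r-1}h_1 . \tag{3.3}$$

By induction and Jensen's inequality, $h_j\ge1$. The inequality $e^x\le1+x+\frac34x^2$, valid for $x\le1$, gives

$$\log h_j\le\tfrac34v_j+\sum_{t\text{ child of }j}\max\log h_t .$$

All descendants of $j$ have larger indices. Iterating and using (3.2), we obtain

$$\langle y,\log h_j\rangle\le\tfrac34a_j+Q\sum_{t>j}a_t .$$

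Substitution in (3.3) yields

$$l_j^+-l_j\ge\tfrac14a_j-Q\sum_{t>j}a_t\quad(j\ge1),\qquad l_0^+-l_0\ge y_\emptyset(1-r)-Q\sum_{t\ge1}a_t .$$

Multiply by $c^j$ and add. The coefficient of $a_t$ is

$$\frac{c^t}{4}-Q\,\frac{c^t-1}{c-1}\ \ge\ \frac{c^t}{8}\ \ge\ 1,$$

which proves (a).

After the first step we have $\Phi\le-y_\emptyset\log y_\emptyset$. So (a) forces $r\to1$ and $a_j\to0$. By (3.2) and Lemma 3.1(a), $\delta\to0$. By (3.1), the fitted margins on the generators converge to the observed ones. Then (F1) shows that $\mu$ converges to the positive table $y_\emptyset\prod_jy_{C_j}/y_{S_j}$. The limit lies in the model and solves the likelihood equations, which proves (b).

If $k\le2$, Lemma 3.1(a) gives $\delta\le1$. Taking $\zeta=\delta$ in (2.1), we find

$$l^+-l=\langle\mu,\,1+\delta+\delta^2-e^\delta\rangle\ge\tfrac14\langle\mu,\delta^2\rangle ,$$

which proves (c). $\square$

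### 3.3 *The number of bad steps*

In general $\Phi$ cannot be replaced by $l$.

THEOREM 3.2. *For every $n$ there are a decomposable model, a positive table and a starting value for which each of the first $n$ NR steps decreases $l$.*

PROOF. We first produce one large decrease at a prescribed step $t\ge1$. The idea is that a stratum with negligible fitted mass can grow unnoticed until that step.

Take binary factors $R,A_1,\dots,A_K,B_1,\dots,B_K$, with generators $\{R,A_j\}$ and $\{A_j,B_j\}$. On the stratum $R=0$ consider tables of the form

$$e^{\gamma}\prod_{j=1}^Kf(a_j,b_j),\qquad f(0,b)=\tfrac12,\quad f(1,b)=K^{-2}e^{\alpha_b}. \tag{3.4}$$

Let $y$ be (3.4) with $\gamma=\alpha_0=\alpha_1=0$ on $R=0$, and let $y=0$ on $R=1$.

The initial fit on $R=0$ is (3.4) with $\gamma=\alpha_0=0$ and $\alpha_1=1$. On $R=1$ it has total mass $M>0$. There the pairs $(A_j,B_j)$ are independent, $A_j=1$ has probability $P=\frac12$, and the law of $B_j$ given $A_j$ is the same as on $R=0$. This fit lies in the model.

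By Lemma 3.1 the step is

$$\delta=\rho_R-1+\sum_j(\rho_{RA_j}-\rho_R)+\sum_jD(a_j,b_j),\qquad D=\rho_{A_jB_j}-\rho_{A_j}.$$

Given $A_j=0$, the factor $B_j$ is uniform under both $y$ and $\mu$, so $D(0,\cdot)=0$. Hence all iterates keep the form just described, with new values of $\gamma,\alpha_0,\alpha_1,M$ and $P$.

Suppose that $\gamma,\alpha_0,\alpha_1$ are bounded and $M\le K^{-3}$. Summing (3.4) gives

$$\rho_R(0)=e^{-\gamma}+O(K^{-1}),\qquad \rho_{RA_j}(0,0)=\rho_R(0)+O(K^{-2}),$$

$$\rho_{A_j}(1)=\rho_{RA_j}(0,1)+O(K^{-1}),\qquad \rho_{A_jB_j}(1,b)=e^{-\gamma-\alpha_b}+O(K^{-1}).$$

Consequently

$$\gamma^+=\gamma-1+e^{-\gamma}+O(K^{-1}),\qquad \alpha_b^+=\alpha_b+e^{-\gamma}(e^{-\alpha_b}-1)+O(K^{-1}).$$

Put $\psi(x)=x-1+e^{-x}$, which is positive for $x\ne0$. For $s\le t$, provided all earlier masses were at most $K^{-3}$, the $s$-th iterate satisfies

$$(\gamma,\alpha_0,\alpha_1)=(0,0,\psi^s(1))+O(K^{-1}). \tag{3.5}$$

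Here $\psi^s$ is the $s$-fold composition, and constants may depend on $t$.

On $R=1$ the step is $-1+\sum_jD(a_j,b_j)$. With $Z=E[e^D\mid A_j=1]\ge1$, this gives

$$M^+=Me^{-1}(1-P+PZ)^K,\qquad P^+=\frac{PZ}{1-P+PZ}\ge P\ge\frac12 .$$

The function $D(1,\cdot)$ has conditional mean zero. By (3.5), its conditional variance stays away from zero as $K\to\infty$. Thus for large $K$, during the first $t$ steps and as long as $M\le K^{-3}$,

$$e^{c_1K}\le M^+/M\le e^{c_2K} \tag{3.6}$$

with positive constants $c_1,c_2$.

The largest of the masses at iterates $0,\dots,t-1$ depends continuously on the initial mass. It is at least the initial mass, and by (3.6) it tends to zero with it. Choose the initial mass so that this maximum equals $K^{-3}$. By (3.6) the maximum occurs at iterate $t-1$, and the mass at iterate $t$ is at least $K^{-3}e^{c_1K}$.

By (3.4) and (3.5), at iterates $0,\dots,t$ we have $l=\text{const}-M+O(K^{-1})$, where the constant is common to these iterates. So as $K\to\infty$ the changes in $l$ at steps $1,\dots,t-1$ tend to $0$, while the change at step $t$ tends to $-\infty$.

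Now let $n\ge2$ and choose such problems successively for $t=1,\dots,n$. Require problem $t$ to change $l$ by at most $1$ at each step before step $t$. Require its decrease at step $t$ to exceed $n$ plus the sum of the absolute changes in problems $1,\dots,t-1$ at that step.

Bring the problems to a common $K$ by adding pairs $(A_j,B_j)$ that are uniform and independent of everything else under both $y$ and $\mu$. This affects neither the steps nor the changes in $l$. Finally, add to every generator a new factor with $n$ levels, and place problem $t$ at level $t$.

The resulting model is decomposable, and NR acts separately on the $n$ levels. The total log-likelihood therefore falls at each of the first $n$ steps. By continuity this remains true when the zero entries of $y$ are made slightly positive. $\square$

## 4. An auxiliary problem with an attracting cycle

### 4.1 *Two parameters*

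*Example A.* For $h>0$ and parameters $(u,\tilde u)$, let

$$l=2(u+\tilde u)-e^u-e^{\tilde u}-e^v-e^{\tilde v}, \tag{4.1}$$

where

$$v=2u-2\tilde u+3\log h,\qquad \tilde v=2\tilde u-2u+3\log h .$$

The reflection $\sigma$ that exchanges $u$ and $\tilde u$ preserves $l$, so it commutes with $N$.

We shall find an orbit on which $u$ and $v$ descend for $m$ steps, after which one long step leads to the mirror image of the initial point. Stability comes from taking the long step at a critical point, a classical device for Newton maps (see Curry *et al.* (1983)).

LEMMA 4.1. *For every large $m$ there is an $h>0$ for which NR on (4.1) has an attracting cycle whose period divides $2m+2$. The product of the absolute values of $2m+2$ successive increments of $u$ on this cycle is less than one.*

PROOF. Use $(u,v)$ as coordinates, so that

$$\tilde u=u-v/2+\tfrac32\log h,\qquad \tilde v=-v+6\log h,\qquad \sigma(u,v)=(\tilde u,\tilde v).$$

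The NR increments $(p,q)$ of $(u,v)$ solve

$$\begin{aligned}e^u(1+p)+e^{\tilde u}(1+p-q/2)&=4,\\ e^v(1+q)-\tfrac12e^{\tilde u}(1+p-q/2)-e^{\tilde v}(1-q)&=-1 .\end{aligned} \tag{4.2}$$

If the terms in $e^{\tilde u}$ and $e^{\tilde v}$ are dropped, the map becomes

$$N_0(u,v)=(f(u),g(v)),\qquad f(u)=u-1+4e^{-u},\quad g(v)=v-1-e^{-v}.$$

Note that $g$ is an increasing homeomorphism of $\mathbb R$.

*Step 1: the long step.* Put $v=z+\log h$ and $\bar q=hq$. Then (4.2) reads

$$\begin{aligned}e^u(1+p)+e^{u-z/2}(h+hp-\bar q/2)&=4,\\ e^z(h+\bar q)-\tfrac12e^{u-z/2}(h+hp-\bar q/2)-h^4e^{-z}(h-\bar q)&=-1 .\end{aligned}$$

At $h=0$ this system is triangular and nonsingular. Hence $p$ and $\bar q$ are smooth functions of $(h,u,z)$ near any point with $h=0$.

Let $G=-\bar q-hz$. Then $\sigma N(u,v)=(U,V)$, where

$$V=5\log h+G(h,u,z)/h,\qquad U=V/2+u+p-\tfrac32\log h . \tag{4.3}$$

The function $G(0,\log4,z)=(e^z+e^{-z/2})^{-1}$ has a nondegenerate maximum, with value $G_0>0$. By the implicit function theorem, the maximizer extends to a smooth function $z^*(h,u)$ near $(0,\log4)$ along which $\partial G/\partial z=0$.

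*Step 2: trial orbits.* Let $\varepsilon=m^{-5/4}$. Consider the box of points $(h,s,e_0,\dots,e_{m-1})$ with

$$G_0/2\le mh\le2G_0,\qquad|s-\log4|\le3\varepsilon,\qquad e_j=(e_j',e_j'')\in[-\varepsilon,\varepsilon]^2 .$$

Given such a point, put $v_m=\log h+z^*(h,s)$ and $(U,V)=\sigma N(s,v_m)$. Define $v_j$ backward, and then $u_j$ forward, by

$$v_{j+1}=g(v_j)+e_j'',\qquad u_0=v_0/2+U-V/2,\qquad u_{j+1}=f(u_j)+e_j' .$$

All estimates below are uniform over the box as $m\to\infty$.

We have $v_j-v_{j+1}=1+e^{-v_j}-e_j''\ge\frac12$ and $v_m=-\log m+O(1)$. If $v_{m-1}\le0$, the first relation gives $e^{-v_{m-1}}\le-v_m$. In any case, therefore, $e^{-v_j}=O(e^{-(m-j)/2}\log m)$ for $j<m$. Summing gives

$$v_j=m-j+O(\log m),\qquad \Gamma:=\prod_{j<m}g'(v_j)=\exp\{O((\log\log m)^2)\}. \tag{4.4}$$

By (4.3) and (4.4), $u_0=m/2+O(\log m)$. The numbers $x_j=u_j-\log4$ satisfy $x_{j+1}=\psi(x_j)+e_j'\ge-\varepsilon$, with $\psi(x)=x-1+e^{-x}$ as before. While $x_j\ge\log m$, they decrease by $1+O(1/m)$ per step. Moreover, $\psi(x)\le x-\frac12$ for $x\ge1$, and $0\le\psi(x)\le|x|/2$ for $-\varepsilon\le x\le1$. So once $x_j<\log m$, a further $O(\log m)$ steps bring $|x_j|$ permanently below $3\varepsilon$. Thus

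$$u_j=\max(m/2-j,0)+O(\log m),\qquad|u_j-\log4|\le3\varepsilon\quad(j\ge2m/3). \tag{4.5}$$

*Step 3: the dropped terms.* We claim that at $(u_j,v_j)$, for $j<m$, each ratio of $e^{\tilde u}$ or $e^{\tilde v}$ to $e^u$ or $e^v$ is $O(m^{-3/2}\log^2m)$.

For all $j<m$ we have $e^{-u_j}=O(1)$, $e^{-v_j}=O(\log m)$ and $e^{\tilde v_j}=O(m^{-6}\log m)$. This deals with $\tilde v$. By (4.4) and (4.5),

$$\tilde u_j=-\tfrac12\min(j,m-j)+O(\log m).$$

There are three ranges.

- If $j\le m/4$, then $u_j,v_j\ge m/5$ and $\tilde u_j\le O(\log m)$.
- If $m/4\le j\le2m/3$, then $\tilde u_j\le-m/9$.
- If $2m/3\le j<m$, then $e^{\tilde u_j}=h^{3/2}e^{u_j-v_j/2}=O(m^{-3/2}\log m)$.

The claim follows in each range.

Divide the two equations (4.2) by $e^u$ and $e^v$, respectively. The result differs from the system $p=4e^{-u}-1$, $q=-1-e^{-v}$ only by terms whose coefficients are constant multiples of the four ratios. The first derivatives of these coefficients are again such multiples. The right-hand sides of the unperturbed system, and their derivatives, are $O(\log m)$. Hence, for large $m$ and every $j<m$,

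$$\text{all entries of }N-N_0\text{ and }N'-N_0'\text{ at }(u_j,v_j)\text{ are }O(m^{-3/2}\log^3m), \tag{4.6}$$

and so they are at most $\varepsilon$ in absolute value.

*Step 4: closing the orbit.* Define a continuous map on the box by

$$h\mapsto\frac{G(h,s,z^*(h,s))}{v_0-5\log h},\qquad s\mapsto u_m,\qquad e_j\mapsto(N-N_0)(u_j,v_j).$$

The new value of $mh$ is $G_0+o(1)$ by (4.4). Together with (4.5) and (4.6), this shows that the box is mapped into itself. Brouwer's theorem gives a fixed point.

At the fixed point, $N(u_j,v_j)=(u_{j+1},v_{j+1})$ for $j<m$, and $u_m=s$. The equation for $h$ and (4.3) give $v_0=V$, and hence $u_0=U$. So $(u_0,v_0)$ is fixed by $\sigma N^{m+1}$, and therefore by its square $N^{2m+2}$. It is not fixed by $N$, since $v_1<v_0$.

*Step 5: attraction.* The Jacobian of $\sigma N^{m+1}$ at $(u_0,v_0)$ is $J\Pi$. Here $\Pi$ is the product of the first $m$ Jacobians of $N$, and $J$ is the Jacobian of $\sigma N$ at $(u_m,v_m)$. By (4.3) and the choice of $z^*$,

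$$J_{11},J_{21}=O(m),\qquad J_{12}=O(1),\qquad J_{22}=0 .$$

By (4.6), each factor of $\Pi$ is entrywise within $\varepsilon$ of $\operatorname{diag}(f'(u_j),g'(v_j))$, where $|f'(u_j)|\le1\le g'(v_j)$. Every partial product therefore differs from the corresponding diagonal product by at most

$$\Gamma\{(1+2\varepsilon)^m-1\}=O(m\varepsilon\Gamma)$$

in the row-sum norm. By (4.5), the first row of the leftmost factor is $O(\varepsilon)$. It follows that

$$\Pi_{11},\Pi_{12}=O(\varepsilon\Gamma),\qquad\Pi_{21}=O(m\varepsilon\Gamma),\qquad\Pi_{22}=O(\Gamma).$$

Thus $\operatorname{tr}(J\Pi)=O(m\varepsilon\Gamma)$ and $\det(J\Pi)=O(m\varepsilon\Gamma^2)$. Both tend to zero, since $m\varepsilon=m^{-1/4}$ and $\Gamma=m^{o(1)}$. The cycle is therefore attracting for large $m$.

Finally, the increments of $u$ around the cycle are $p_j$ and, on the mirrored half, $p_j-q_j/2$, for $0\le j\le m$. They are $O(\log m)$ for $j<m$ and $O(m)$ for $j=m$. In addition, $p_j=O(\varepsilon)$ for $2m/3\le j<m$. Their product has absolute value at most

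$$\exp\{O(m\log\log m)-\tfrac5{12}m\log m\},$$

which tends to zero. $\square$

### 4.2 *Reaching the cycle from the data*

Index twenty cells by the ordered pairs $ab$ of distinct elements of $\{1,\dots,5\}$, and let

$$W_{20}=\{\theta:\ \theta_{ab}=\pi_a-\pi_b\text{ for some }\pi\in\mathbb R^5\}.$$

Let $W_6$ be its restriction to the six cells $12,25,34,45,13,31$. The first four of these serve as coordinates on both spaces, and

$$\theta_{13}=-\theta_{31}=\theta_{12}+\theta_{25}-\theta_{34}-\theta_{45}. \tag{4.7}$$

LEMMA 4.2. (a) *There is a $w>0$ such that $(W_6,w,w)$ has an attracting cycle.*

(b) *There is a centered problem $(W_{20},w,y)$ with $y>0$ whose data start lies in the basin of an attracting cycle.*

PROOF. With $h$ from Lemma 4.1, consider on $W_6$ the function

$$\sum_{ab\in\{12,25,34,45\}}\big(\theta_{ab}-\tfrac12e^{\theta_{ab}}\big)-h^3\big(e^{\theta_{13}}+e^{\theta_{31}}\big). \tag{4.8}$$

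It is invariant under exchanging $\theta_{12}$ with $\theta_{25}$, and under exchanging $\theta_{34}$ with $\theta_{45}$. Hence NR preserves the plane $\theta_{12}=\theta_{25}=u$, $\theta_{34}=\theta_{45}=\tilde u$. On this plane (4.8) is (4.1), so the cycle of Lemma 4.1 is present.

Let $\xi\in W_6$ have $\xi_{12}=1$, $\xi_{25}=-1$ and all other entries zero. At a point of the plane, $\delta$ equals the increment $p$ of $u$ on the support of $\xi$. So (2.2) gives $N'\xi=-p\xi$. By Lemma 4.1, the corresponding multiplier of the cycle has modulus less than one. The cycle is invariant under $\sigma$, so the same holds for the other transverse direction. The cycle is thus attracting in $W_6$.

The function (4.8) tends to $-\infty$ at infinity, so it has a maximizer. Move the origin there. Up to a constant the function becomes $\sum w_{ab}(\theta_{ab}-e^{\theta_{ab}})$, where $w$ is the vector of fitted values at the maximizer. This proves (a).

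For (b), let $\theta^*$ be a point of this cycle, regarded as an element of $W_{20}$. Let $T$ consist of the cells $14,42,23,35,51$ and their reversals. For $\tau,Y>0$, define $w$ and $y$ as follows.

- On the original six cells, keep $y=w$ as in (a).
- On $T$, put $w_{ab}=\tau e^{-\theta^*_{ab}}$ and $y_{ab}=w_{ab}+Y$.
- On the remaining four cells, put $y_{ab}=w_{ab}=\tau$.

The problem is centered because $\theta_{ab}+\theta_{ba}=0$. As $\tau\to0$, its NR map converges, with derivatives, to that of (a).

For $ab\in T$ we have

$$y_{ab}\log(y_{ab}/w_{ab})-y_{ba}\log(y_{ba}/w_{ba})\to2Y\theta^*_{ab}\qquad(\tau\to0).$$

The normal equations for (2.3) then show that the data start converges to the minimizer of

$$\sum_{\text{six cells}}w_{ab}\theta_{ab}^2+Y\sum_{ab\in T}(\theta_{ab}-\theta^*_{ab})^2 .$$

The pairs in $T$ connect $\{1,\dots,5\}$, so this minimizer tends to $\theta^*$ as $Y\to\infty$. Fix $Y$ so large that it lies in the basin of the cycle, and apply (P) as $\tau\to0$. $\square$

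## 5. Non-decomposable models

### 5.1 *Separating the scales*

We embed the auxiliary problem by making some cells very heavy and others very light. The limit used below is the layered least squares limit of Vavasis and Ye (1996). The new issue is that the light cells have dynamics of their own, which must not destroy the cycle.

Let $L$ be any subspace, and assign a real *height* $\kappa_i$ to each cell. Put

$$H=\{i:\kappa_i>0\},\qquad A=\{i:\kappa_i=0\},\qquad W=\{\theta|_A:\ \theta\in L,\ \theta|_H=0\}.$$

Let $x_i$ denote the functional $\theta\mapsto\theta_i$ on $L$. Call a cell $i$ *redundant* if $x_i$ lies in the span of the $x_j$ with $\kappa_j>\kappa_i$.

LEMMA 5.1. *Suppose the non-redundant cells of negative height have distinct heights. Let $w>0$, and let $(W,w|_A,y^\circ)$ be a centered problem with $y^\circ>0$ that has an attracting cycle. Then for every large $s$ there is a $y>0$ such that $(L,ws^\kappa,y)$ has an attracting cycle. If the basin in the first problem contains its data start, the same can be arranged in the second.*

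PROOF. By centering, the functional $\theta\mapsto\sum_{i\in A}(y_i^\circ-w_i)\theta_i$ on $L$ vanishes whenever $\theta|_H=0$. It is therefore a linear combination of the $x_i$ with $i\in H$. Hence there is a vector $\Delta\perp L$, supported on $A\cup H$, that equals $y^\circ-w$ on $A$. Put $y=ws^\kappa+\Delta$, which is positive for large $s$.

Choose a basis among the $x_i$ greedily, in order of decreasing height. Use the values $\theta_b$ at the basis cells as coordinates, and write $x_i=\sum_bx_{ib}x_b$. Then $x_{ib}\ne0$ implies $\kappa_b\ge\kappa_i$, with strict inequality if $i$ is redundant. Basis cells are not redundant.

Equation (2.1) becomes

$$\sum_ix_{ib}w_is^{\kappa_i-\kappa_b}\{e^{\theta_i}(1+\delta_i)-1\}=0\qquad\text{for each }b .$$

As $s\to\infty$, this linear system for $\delta$ converges, locally uniformly in $\theta$ and with derivatives, to

$$\sum_{i:\ \kappa_i=\kappa_b}x_{ib}w_i\{e^{\theta_i}(1+\delta_i)-1\}=0\qquad\text{for each }b . \tag{5.1}$$

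Grouped by height, (5.1) is block triangular with positive definite diagonal blocks. It therefore defines a smooth map $N_\infty$, and the NR maps converge to $N_\infty$ in the sense required by (P). We examine three groups of coordinates.

*Positive heights.* These equations involve only coordinates of positive height. Zero is a fixed point of this subsystem. Since $e^{\theta_i}(1+\delta_i)-1=\theta_i+\delta_i$ to first order, its Jacobian there is zero.

*Negative heights.* By hypothesis, the only nonzero term in equation $b$ is the one with $i=b$. So $\theta_b^+=\theta_b-1+e^{-\theta_b}$, which fixes zero with derivative zero.

*Height zero.* When the coordinates of positive height vanish, those of height zero parametrize $W$. Their equations are then the NR equations of $(W,w|_A,y^\circ)$.

The given cycle, with all other coordinates zero, is thus a cycle of $N_\infty$. Its Jacobians are block triangular and the additional diagonal blocks vanish, so it is attracting.

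The data start solves

$$\sum_ix_{ib}\,y_is^{-\kappa_b}\{\theta_i-\log(y_i/(w_is^{\kappa_i}))\}=0\qquad\text{for each }b .$$

Outside $A$ we have $y_is^{-\kappa_i}\to w_i$, so the logarithms there tend to zero. The limiting system is again block triangular and nonsingular. Its solution vanishes in the coordinates of nonzero height, and at height zero it is the data start of $(W,w|_A,y^\circ)$. Both assertions now follow from (P). $\square$

### 5.2 *Failure in every non-decomposable model*

The heavy layers in the next proof play the role of the Lawrence lifting in toric algebra (Sturmfels (1996)). For a related use of three-way tables to reproduce other linear structures, see De Loera and Onn (2006).

THEOREM 5.1. *Every non-decomposable hierarchical model has two factors with the following property. Whenever both have at least five levels, and the other factors have at least two, there is a nonempty open cone of positive tables $y$ for which NR on (1.1), begun at the data start, approaches an attracting cycle. This cone contains tables of positive integers. For each table in it the maximum likelihood estimate exists, and NR fails to converge from an open set of starting values.*

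PROOF. By (F2) we can number the factors so that a set $U=\{1,\dots,n\}$ is of one of two kinds.

*Case 1.* $n\ge3$, the set $U$ is not a face, and all its proper subsets are faces. (Take a minimal complete set that is not a face.)

*Case 2.* $n\ge4$, and $1,2,\dots,n$ is a chordless cycle.

In both cases $\{1,2\}$ is a face, and these are the two factors in the statement. Write a cell as $(a,z)$, with $a=(a_1,a_2)$ and $z=(z_3,\dots,z_d)$. Label the levels of factors 1 and 2 from $1$, and those of the other factors from $0$.

*Step 1: a two-way additive model.* Let $\mathcal Z$ be the set of $z$ satisfying the following constraints:

- $z_v\in\{0,1\}$ for $3\le v\le n$;
- $z_v=0$ for $v>n$;
- in Case 2 only, $z_v=z_{v+1}$ for $3\le v<n$.

We claim that

$$\{\theta(\cdot,0):\ \theta\in L,\ \theta(\cdot,z)=0\text{ for all }z\in\mathcal Z\setminus\{0\}\}=\{f(a_1)+g(a_2)\}, \tag{5.2}$$

where $f$ and $g$ range over all functions.

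In Case 1, such a $\theta$ satisfies

$$\theta(a,0)=\sum_{z\in\mathcal Z}(-1)^{z_3+\dots+z_n}\theta(a,z).$$

A term of $\theta$ attached to a face contributes to this sum only if the face contains $3,\dots,n$. The face then omits $1$ or $2$, so the sum is additive. Conversely, $\{f(a_1)+g(a_2)\}\mathbf 1[z_3=\dots=z_n=0]$ belongs to $L$ and has the required values.

In Case 2, $\mathcal Z$ has a single nonzero element $\bar z$, and $\theta(a,0)=\theta(a,0)-\theta(a,\bar z)$. A face containing both $1$ and $2$ contains none of $3,\dots,n$, so its term cancels in this difference. Conversely, use $f(a_1)\mathbf 1[z_n=0]+g(a_2)\mathbf 1[z_3=0]$. This proves (5.2).

*Step 2: the heights.* Let $\mathcal B=\{1,\dots,5\}^2$, and define

$$\chi(a)=\begin{cases}a_1,&a\in\mathcal B,\ a_1=a_2,\\0,&a\in\mathcal B,\ a_1\ne a_2,\\-1,&a\notin\mathcal B,\end{cases}$$

$$\omega(z)=2\sum_{v=3}^n\mathbf 1[z_v=1]-(2d+6)\cdot\#\{\text{constraints violated by }z\}.$$

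Each constraint involves only a face, so $\chi$ and $\omega$ belong to $L$.

Let $L_0$ consist of the elements of $L$ that vanish on $\mathcal B\times\{0\}$. Put $\kappa=\chi+\omega+\kappa'$, where $\kappa'\in L_0$ and $\max|\kappa'|<1$. By avoiding finitely many affine hyperplanes of $L_0$, choose $\kappa'$ so that

$$\kappa_i=\kappa_j\quad\text{only if}\quad x_i-x_j\text{ vanishes on }L_0 . \tag{5.3}$$

The set $A$ now consists of the twenty off-diagonal cells of $\mathcal B\times\{0\}$. The set $H$ consists of its five diagonal cells and all cells with $z\in\mathcal Z\setminus\{0\}$. An additive function that vanishes on the diagonal of $\mathcal B$ has the form $\pi_{a_1}-\pi_{a_2}$ on $\mathcal B$. So (5.2) gives $W=W_{20}$.

*Step 3: tied cells of negative height are redundant.* Let $i=(a,z)$ and $j=(b,z')$ be distinct cells with $\kappa_i=\kappa_j<0$. By (5.3),

$$x_i-x_j=\sum_{c\in\mathcal B}\lambda_c\,x_{(c,0)}$$

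for some coefficients $\lambda_c$.

Apply this identity to the functions of factors 1 and 2, all of which lie in $L$. If $a=b$, every $\lambda_c$ is zero and $x_i=x_j$. This is impossible, because main effects distinguish cells. Hence $a\ne b$, both lie in $\mathcal B$, and

$$x_{(a,z)}-x_{(b,z')}=x_{(a,0)}-x_{(b,0)} . \tag{5.4}$$

Applying (5.4) to main effects gives $z=z'$, and $z\ne0$ because the heights are negative. Applying it to $\kappa$ gives $\chi(a)=\chi(b)$. So both $a$ and $b$ are off the diagonal.

Suppose $a_1\ne b_1$; the case $a_2\ne b_2$ is symmetric. If $z_v\ne0$, then $\{1,v\}$ is not a face. Otherwise the indicator that factor 1 has level $a_1$ and factor $v$ has level $z_v$ would lie in $L$, and it would give $1$ on the left of (5.4) and $0$ on the right.

It follows that for every $\theta\in L$ the difference $\theta(\cdot,z)-\theta(\cdot,0)$ does not depend on factor 1. With $c=(a_2,a_2)$ we therefore have

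$$x_{(a,z)}=x_{(a,0)}+x_{(c,z)}-x_{(c,0)} .$$

The cells $(a,0)$ and $(c,0)$ have nonnegative height. Applying the identity to $\kappa$ shows that $(c,z)$ has height $\kappa_i+a_2>\kappa_i$. Thus $i$ is redundant, and the height hypothesis of Lemma 5.1 holds.

*Step 4: removing the exposures.* Take the problem of Lemma 4.2(b). Extend its exposures to a positive function $w$ of $a$ alone, equal to $1$ at all other values of $a$. Lemma 5.1 gives $s$ and $y>0$ for which the data start of $(L,ws^\kappa,y)$ lies in the basin of an attracting cycle.

Since $\log w+\kappa\log s\in L$, translating the parameter turns this problem into (1.1). The translation preserves both the NR iteration and the data start.

By (P), the same conclusion holds for all tables near $y$. Multiplying a table by $\lambda>0$ adds the constant $\log\lambda\in L$ to the data start and to every iterate. We thus obtain an open cone of tables. It contains rational points, and hence integer points. Finally, for $y>0$ the function (1.1) tends to $-\infty$ at infinity, so the estimate exists, and the basin of an attracting cycle is open. $\square$

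Theorems 3.1 and 5.1 together prove the characterization stated in Section 1. If arbitrary starting values are allowed, the best-known non-decomposable model fails on a smaller table.

*Example B.* (No three-factor interaction) Take generators $\{1,2\},\{1,3\},\{2,3\}$ on a $3\times4\times2$ table. With $z\in\{0,1\}$, use the heights

$$\kappa(a,z)=\chi(a)+2z,\qquad\chi=\begin{pmatrix}1&0&0&-1\\0&1&-1&0\\-1&-1&0&0\end{pmatrix}.$$

By (5.2), the elements of $L$ that vanish on $H$ correspond to the additive $3\times4$ arrays $\theta$ with $\theta_{11}=\theta_{22}=0$. Such an array is determined by the four free entries $\theta_{13},\theta_{34},\theta_{33},\theta_{24}$, and

$$\theta_{12}=-\theta_{21}=\theta_{13}+\theta_{34}-\theta_{33}-\theta_{24}.$$

This is (4.7) after relabelling. So $W=W_6$, and every cell of negative height is redundant. Lemmas 4.2(a) and 5.1, followed by the translation and scaling of Step 4, give a $3\times4\times2$ table of positive integers on which NR has an attracting cycle.

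We have not determined the smallest table sizes at which failure occurs. In particular, these results leave open which non-decomposable models have a globally convergent NR iteration when all factors are binary.
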